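# Diagonal Modifications of the Hessian Can Be Polynomially Better Than Eigenvalue Modifications

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Hessian $H$ is indefinite, Newton's method is applied to a modified matrix $H+E$. Modified Cholesky factorizations take $E$ diagonal, and they are usually judged by how well they imitate a modification computed from the eigenvalues of $H$. We show that a well chosen diagonal modification can be better than any such model.

We consider functions of $n$ variables whose Hessian is $M$-Lipschitz in the $\ell_3$ norm, a class that includes sparse partially separable functions. The gradient is measured in the dual $\ell_{3/2}$ norm. Let $T=\Delta\sqrt M\,\varepsilon^{-3/2}$, where $\Delta$ bounds the initial optimality gap and $\varepsilon$ is the tolerance. A randomized Newton method with diagonal $E$ reaches an approximate second order point in $O(T+1)$ expected iterations. For $T$ between a constant and $n^{3/4}$, methods that take at most a full step with a positive semi-definite matrix $H+\lambda I$ need $\Omega(n^{1/4}T)$ iterations in the worst case. In the same range, every deterministic orthogonally invariant second order method needs $\Omega(n^{1/7}T)$ evaluations.

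We also compute a diagonal modification of nearly least $\ell_p$ norm, for $1\le p\le3$ and fixed relative accuracy, with $n^{1/(2p+1)}$ Cholesky factorizations up to logarithmic factors. This gives an implementable method with $O(T+1)$ evaluations and $\tilde O(n^{1/7})$ factorizations per evaluation. All results are for exact arithmetic.

## 1. Introduction

The modified Cholesky factorization was introduced by Gill and Murray [1974]. Given a symmetric matrix $A$, it factors a positive definite matrix $A+E$, with $E$ non-negative and diagonal. Schnabel and Eskow [1990] chose $E$ from Gerschgorin bounds, with the goal that $\|E\|_\infty$ be close to $-\lambda_1(A)$, where $\lambda_1(A)$ is the smallest eigenvalue. By that standard a multiple of the identity is ideal, and its only drawback is the cost of finding it. Later algorithms are also compared with eigenvalue modifications (Cheng and Higham [1998], Fang and O'Leary [2008]). Schnabel and Eskow left open the effect of their choice of $E$ on optimization algorithms, and suggested that it might appear on larger indefinite problems.

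This paper asks whether the freedom to modify each diagonal element separately has any value of its own. We show that it can be worth a power of $n$. The setting is defined in Sections 2 and 3: the Hessian is Lipschitz in the $\ell_3$ norm, and the gradient is measured in the $\ell_{3/2}$ norm. With $T$ as in the abstract, we prove the following worst case bounds. The lower bounds are for $C\le T\le n^{3/4}$, where $C$ is an absolute constant.

| Methods | Evaluations |
|---|---|
| Shifts $H+\lambda I\succeq0$ with step length at most one | $\Omega(n^{1/4}T)$, even for tridiagonal Hessians |
| Deterministic orthogonally invariant methods | $\Omega(n^{1/7}T)$ |
| All deterministic methods | $\Omega(T)$ |
| The new randomized method, $H+E\succeq0$ with $E$ diagonal | $O(T+1)$ expected |

The first row includes exact trust region methods and cubic regularization in the Euclidean norm. The second includes the methods that clip or reflect negative eigenvalues, and unpreconditioned Krylov methods, with any line search and any amount of memory.

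The method in the last row solves a convex program at each iteration, so we also show how to reach its bound with Cholesky factorizations alone. The main tool is an algorithm for a diagonal modification of nearly least $\ell_p$ norm. At fixed relative accuracy it needs about $n^{1/3}$ factorizations for the trace of $E$, $n^{1/5}$ for the Frobenius norm, and $n^{1/7}$ for the $\ell_3$ norm. Every matrix factored has the off-diagonal sparsity of $A$, and the dependence on the absolute tolerance is polylogarithmic. The best earlier bound we know with such a dependence is that of interior point methods, which take about $\sqrt n$ iterations, each with a dense linear system (Benson, Ye, and Zhang [2000]).

Several earlier results are close to ours. Nesterov and Polyak [2006] and Cartis, Gould, and Toint [2011] obtain $O(\varepsilon^{-3/2})$ iterations with shifts, in the Euclidean norm. Carmon et al. [2020] show that this is optimal there. Chen, Toint, and Wang [2019] regularize partially separable functions element by element. Birgin and Martínez [2019] use an $\ell_3$ regularization in a basis supplied by a factorization. Gratton and Toint [2023] obtain the $\varepsilon^{-3/2}$ evaluation bound for the gradient in an arbitrary norm, by approximately minimizing a model regularized in that norm.

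Thus our evaluation bound for the gradient alone is not new. What is new is that diagonally modified Newton steps attain it together with a strong second order condition, that few factorizations suffice, and that shifts and eigenvalue modifications cannot attain it.

Section 2 describes the problem class, and Section 3 states our goals. Section 4 proves the lower bounds. Section 5 presents the new modified Newton method, and Section 6 gives the algorithms that use only Cholesky factorizations. Section 7 discusses limitations.

Throughout, $\|E\|_p$ is the $\ell_p$ norm of the diagonal of a diagonal matrix $E$. For a matrix $V$, we write $|V_i|$ for the Euclidean length of row $i$, and $\|V\|_q$ for the $\ell_q$ norm of the vector of these lengths. Also $\langle U,V\rangle=\operatorname{tr}U^TV$, and $\mathbb E$ denotes expectation.

## 2. Modified Newton Methods for Large Problems

We wish to minimize a twice continuously differentiable $f:R^n\to R$, starting from $x_0=0$. At a point with gradient $g$ and Hessian $H$, a modified Newton method takes a step $s$ that satisfies

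$$(H+E)s=-\alpha g,\qquad H+E\succeq0,\qquad 0\le\alpha\le1. \tag{2.1}$$

Let $\mathcal F(M,\Delta)$ be the set of functions with $f(0)-\inf f\le\Delta$ and

$$|v^T(\nabla^2f(x)-\nabla^2f(y))w|\le M\|x-y\|_3\|v\|_3\|w\|_3\quad\text{for all }x,y,v,w. \tag{2.2}$$

No bound is placed on the Hessian itself. Integration along a segment gives

$$|f(x+s)-f(x)-g^Ts-\tfrac12s^THs|\le\tfrac M6\|s\|_3^3,\qquad \|\nabla f(x+s)-g-Hs\|_{3/2}\le\tfrac M2\|s\|_3^2. \tag{2.3}$$

Condition (2.2) follows from a Gerschgorin bound on the third derivatives. If $f$ is three times continuously differentiable and

$$\sum_{j,k}|\partial_{ijk}f(x)|\le M\quad\text{for all }i\text{ and }x, \tag{2.4}$$

then Hölder's inequality with the weights $|\partial_{ijk}f|$ gives (2.2).

The condition is also natural for partially separable functions (Griewank and Toint [1982]). Let $f$ be an arbitrary quadratic plus a sum of element functions, each with an $L$-Lipschitz Hessian in the Euclidean norm. Suppose each element involves at most $k$ variables and each variable occurs in at most $d$ elements. Then Hölder's inequality gives (2.2) with $M=Ld\sqrt k$, whatever the value of $n$.

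## 3. Goals for the Modification and the Method

For symmetric $A$, let

$$\nu_p(A)=\min\{\|E\|_p:\ E\text{ non-negative and diagonal},\ A+E\succeq0\}.$$

The usual measure of indefiniteness is $\nu_\infty(A)=\max\{0,-\lambda_1(A)\}$. Let $1/p+2/q=1$. For any feasible $E$ and any $V$, we have $-\langle V,AV\rangle\le\langle V,EV\rangle\le\|E\|_p\|V\|_q^2$. The program is strictly feasible, so convex duality gives

$$\nu_p(A)=\max\{-\langle V,AV\rangle:\ V\in R^{n\times n},\ \|V\|_q\le1\}. \tag{3.1}$$

We call $x$ an *$\varepsilon$-point* if

$$\|\nabla f(x)\|_{3/2}\le\varepsilon\quad\text{and}\quad\nu_3(\nabla^2f(x))\le\sqrt{M\varepsilon}. \tag{3.2}$$

This implies the customary conditions $\|\nabla f(x)\|_2\le\varepsilon$ and $\lambda_1(\nabla^2f(x))\ge-\sqrt{M\varepsilon}$. Our goal is to find an $\varepsilon$-point with a number of evaluations proportional to

$$T=\Delta\sqrt M\,\varepsilon^{-3/2}.$$

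To see why these norms suit large problems, suppose that the gap is $\bar\Delta$ per variable, so that $\Delta=n\bar\Delta$. Suppose we want the mean of $|\partial_if|^{3/2}$ to be at most $\bar\varepsilon^{3/2}$, so that $\varepsilon=n^{2/3}\bar\varepsilon$. Then $T=\bar\Delta\sqrt M\,\bar\varepsilon^{-3/2}$, which does not depend on $n$. The goal is thus that a given accuracy per variable should take no more iterations on a large problem than on a small one.

We will need two simple facts.

**Lemma 3.1.** (i) Let $s$ be a Gaussian vector with any mean, and let $r^3=\sum_i(\mathbb Es_i^2)^{3/2}$. Then $\mathbb E\|s\|_3^3\le3r^3$ and $\mathbb E\|s\|_3^2\le2r^2$.

(ii) Under (2.2), $\nu_3(\nabla^2f(x+s))\le\nu_3(\nabla^2f(x))+2M\|s\|_3$ for all $x$ and $s$.

**Proof.** A Gaussian variable satisfies $\mathbb Es_i^4\le3(\mathbb Es_i^2)^2$. Hence $\mathbb E\|s\|_3^3\le3^{3/4}r^3$, and Jensen's inequality completes (i).

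For (ii), let $K$ be the difference of the two Hessians. Let $\|V\|_3\le1$, and let $w=V\xi$ with $\xi$ standard Gaussian. Then

$$-\langle V,KV\rangle=-\mathbb E\,w^TKw\le M\|s\|_3\,\mathbb E\|w\|_3^2\le2M\|s\|_3.$$

By (3.1), $\nu_3(K)\le2M\|s\|_3$. Since $\nu_3$ is subadditive, (ii) follows. □

## 4. The Limits of Shifts and Eigenvalue Modifications

A method evaluates $f$, $\nabla f$ and $\nabla^2f$ at points $x_0=0,x_1,x_2,\dots$. Trial points are included in this sequence.

We call it a *shift method* if each $x_{k+1}$ is obtained from some $x_j$, $j\le k$, by a step (2.1) with $E=\lambda I$. The choices of $j$, $\lambda$ and $\alpha$, and of the solution when the matrix is singular, are unrestricted.

We call it a *span method* if each $x_{k+1}$ lies in the subspace spanned by the gradients and the columns of the Hessians at $x_0,\dots,x_k$.

A method is *orthogonally invariant* if an orthogonal change of variables in $f$ produces the same change in its points. Every deterministic method with this property is a span method. Indeed, let $Q$ be the reflection that fixes the subspace above and negates its orthogonal complement. By induction $Q$ fixes $x_0,\dots,x_k$, and $f\circ Q$ returns the same information as $f$ at these points. Hence $x_{k+1}=Qx_{k+1}$.

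**Theorem 4.1.** There are absolute constants $c,C>0$ such that the following hold whenever $C\le T\le n^{3/4}$.

(a) There is an $f\in\mathcal F(M,\Delta)$ with tridiagonal Hessian on which every shift method has $\|\nabla f(x_k)\|_{3/2}>\varepsilon$ for all $k\le cn^{1/4}T$.

(b) There is an $f\in\mathcal F(M,\Delta)$ on which every span method has $\|\nabla f(x_k)\|_{3/2}>\varepsilon$ for all $k\le cn^{1/7}T$.

(c) For every deterministic method there is an $f\in\mathcal F(M,\Delta)$ on which $\|\nabla f(x_k)\|_{3/2}>\varepsilon$ for all $k\le cT$.

The proof uses functions that reveal one new direction per evaluation, as in Carmon et al. [2020]. Chains with persistent negative curvature appear in Arjevani et al. [2020], and chains of cubed differences in Arjevani, Shamir, and Shiff [2019]. Here such chains are used to obstruct a direction that is spread over many variables.

**Proof.** Let $t$ be a positive integer, at most a small constant times $n^{3/4}$. In each case we construct a function $f_1$ that satisfies (2.2) with an absolute constant $C_1$, has gap at most $C_1t$, and has gradient norm at least $1/2$ at the points in question. Then

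$$f(x)=(M/C_1)\,\ell^3f_1(x/\ell),\qquad\ell^2=4C_1\varepsilon/M,$$

has constant $M$ and gradient norm at least $2\varepsilon$ at the corresponding points. Its gap is at most $\Delta$ if $t$ is a small enough multiple of $T$. This scaling preserves each class of methods. Variables that are not mentioned below do not occur in $f_1$.

Fix a smooth convex function $h$ with $h=0$ on $(-\infty,0]$ and $h'=1$ on $[1,\infty)$.

*Part (a).* Let $m=\lceil n/2\rceil$, $\mu=m^{-1/12}$ and $N=\lfloor tm^{1/4}/2\rfloor+1$. Let $\psi$ be smooth, even, and bounded together with its first three derivatives. Choose it to vanish on $[-\frac12,\frac12]$, to be convex on $[-1,1]$, and to be at least one outside $(-1,1)$. For $v\in R^m$ and $y\in R^N$ define

$$K(y)=\sum_{j=1}^N\psi(y_{j-1})(\cos y_j-1),\qquad f_1(v,y)=\frac1m\sum_{i=1}^mh(t+1-m^{1/3}v_i)+\mu^3K(y/\mu),$$

where $\psi(y_0)$ stands for 1. The Hessian is tridiagonal, (2.4) holds with an absolute constant, and the gap is $O(t+N\mu^3)=O(t)$.

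While $v_i\le tm^{-1/3}$ for all $i$, the function is linear in $v$ and every partial derivative in $v$ equals $-m^{-2/3}$. The gradient norm is then at least one.

If $y_N=0$, let $j$ be the first index with $|y_j|<1$. Then

$$\partial_{jj}K=-\psi(y_{j-1})\cos y_j+\psi''(y_j)(\cos y_{j+1}-1)\le-\tfrac12,$$

where the last term is absent if $j=N$. So any shift that makes $\nabla^2f_1$ positive semi-definite at such a point has $\lambda\ge\mu/2$.

We claim that for $k<N$, the point $x_k$ has $y_j=0$ for $j>k$, and $v_i\le2km^{-2/3}/\mu$ for all $i$. Note that this last bound is at most $tm^{-1/3}$. Suppose the claim holds up to $k$, and take a step from any of $x_0,\dots,x_k$. Then $\lambda\ge\mu/2$, so each $v_i$ increases by at most $2m^{-2/3}/\mu$. The gradient entries and Hessian rows of the variables $y_j$, $j>k+1$, vanish, so (2.1) leaves these variables unchanged. This proves the claim, and with it (a).

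*A chain for parts (b) and (c).* Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=3$ on $[1,\infty)$. For $z\in R^t$ let

$$F(z)=\sum_{i=1}^t\big[h(\chi(z_{i-1})-z_i-1)-\chi(z_i)\big],$$

where $\chi(z_0)$ stands for 3. Each summand has bounded derivatives of orders one to three, and $F(-1,\dots,-1)-\inf F\le3t+3$. We use two further properties.

- (P1) If $i$ is the first index with $z_i<1$, then $\partial_iF\le-1$. Indeed, $\partial_iF=-1+\chi'(z_i)(\theta-1)$, where $\theta\in[0,1]$ is either a value of $h'$ or zero.
- (P2) If $z_i\le0$ and $z_l=-1$ for all $l>i$, then the summands of index greater than $i$ vanish together with their first and second derivatives.

*Part (b).* Let $m$ be a power of two with $n/4<m\le n/2$. From a Hadamard matrix take orthogonal vectors $u_1,\dots,u_t\in R^m$ with entries $\pm m^{-2/3}$. They satisfy $\|u_i\|_2^2=\|u_i\|_3=m^{-1/3}$. Let $N=\lfloor(m/64)^{1/7}\rfloor$, which is positive when $C$ is large, and let $b=N^{-2/3}/2$. The variables are $v\in R^m$ and $y^1,\dots,y^t\in R^N$. Define $f_1=F(z_1,\dots,z_t)$, where

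$$z_i=u_i^Tv+b\,y^i_1-\Big(1+\sum_{j=1}^{N-1}|y^i_j-y^i_{j+1}|^3\Big)^{1/3}.$$

We first check (2.2). Let $P(d)=1+\|d\|_3^3$. In the $\ell_3$ norm, its first two derivatives are bounded by $3P^{2/3}$ and $6P^{1/3}$, and its second derivative is 6-Lipschitz. Since $P\ge1$, the function $P^{1/3}$ has bounded first and second derivatives and a Lipschitz second derivative, all with absolute constants.

The same is therefore true of $z_i$ in the seminorm $[x]_i=|u_i^Tv|+\|y^i\|_3$. By the chain rule, summand $i$ of $f_1$ satisfies (2.2), with an absolute constant, in the seminorm $[x]_{i-1}+[x]_i$. Here $[x]_0=0$. By orthogonality,

$$\sum_i|u_i^Tv|^3\le(m^{-1/3}\|v\|_2^2)^{3/2}\le\|v\|_3^3. \tag{4.1}$$

Thus $\sum_i[x]_i^3\le4\|x\|_3^3$, and Hölder's inequality gives (2.2) for $f_1$.

Let $e^i_j$ be the coordinate vector of $y^i_j$. Form a list of $tN$ vectors by taking, for $i=1,\dots,t$ in turn, the group

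$$u_i+b\,e^i_1,\quad e^i_1-e^i_2,\quad\dots,\quad e^i_{N-1}-e^i_N.$$

Let $\mathcal V_k$ be the span of the first $k$ vectors in the list. Suppose $x\in\mathcal V_k$, where $k=(i-1)N+j$ with $i\le t$ and $0\le j<N$. Then $z_l=-1$ for $l>i$, and $y^i$ is supported on its first $j$ entries.

We show that $z_i\le0$. Let $\varrho$ be the $\ell_3$ norm of the successive differences of $y^i$. Since $y^i_N=0$, every entry of $y^i$ is at most $N^{2/3}\varrho$ in magnitude. If $\theta$ is the coefficient of $u_i+be^i_1$ in $x$, then $u_i^Tv=\theta m^{-1/3}$ and $\sum_ly^i_l=\theta b$. Hence

$$u_i^Tv+b\,y^i_1\le\big(m^{-1/3}N^{5/3}/b+bN^{2/3}\big)\varrho=\big(2m^{-1/3}N^{7/3}+\tfrac12\big)\varrho\le\varrho,$$

and so $z_i\le0$.

By (P2), the gradient and the Hessian columns of $f_1$ at $x$ are combinations of those of $z_1,\dots,z_i$. Those of $z_l$ lie in the span of group $l$. Those of $z_i$ involve only the first $j+1$ vectors of group $i$, because $|d|^3$ has zero first and second derivatives at $d=0$. Thus all of them lie in $\mathcal V_{k+1}$.

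By induction, a span method has $x_k\in\mathcal V_k$ for $k<tN$. At such a point (P1) provides an index $l$ with $|\partial_lF|\ge1$, and then

$$\|\nabla f_1\|_{3/2}\ge|u_l^T\nabla_vf_1|/\|u_l\|_3=|\partial_lF|\ge1.$$

This proves (b).

*Part (c).* Let $f_1(x)=F(u_1^Tx-1,\dots,u_t^Tx-1)$, with the vectors $u_k$ chosen as the method runs. When it asks for $x_{k-1}$, consider the subspace orthogonal to $x_0,\dots,x_{k-1}$ and $u_1,\dots,u_{k-1}$. This subspace has dimension at least $n/2$. Let $u_k$ be a vertex of its intersection with the cube $\|u\|_\infty\le n^{-2/3}$.

At least $n/2$ entries of $u_k$ have full magnitude. Therefore $\frac12n^{-1/3}\le\|u_k\|_2^2\le n^{-1/3}$ and $\|u_k\|_3\le n^{-1/3}$. By (P2), the answer at $x_{k-1}$ depends only on $u_1,\dots,u_k$, so the construction is consistent. Inequality (4.1), with $n$ for $m$, gives (2.2). As in (b), property (P1) gives gradient norm at least $1/2$ at $x_0,\dots,x_{t-1}$. □

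The exponent in (a) is sharp. Condition (2.2) implies the Euclidean Lipschitz condition with the same $M$, and $\|g\|_{3/2}\le n^{1/6}\|g\|_2$. So the method of Nesterov and Polyak meets the gradient test in $O(n^{1/4}T+1)$ iterations.

## 5. The New Modified Newton Method

In view of (2.3), one would like to minimize $g^Ts+\frac12s^THs+M\|s\|_3^3$. This problem is not convex. We instead optimize the first two moments of a random step, and then draw the step from a Gaussian distribution. Relaxation and rounding of this kind are due to Nesterov [1998] and, for $\ell_q$ balls, Kindler, Naor, and Schechtman [2010]. The point here is that the random step is exactly a modified Newton step with diagonal $E$.

**Algorithm 5.1 (one iteration, at a point $x$)**

1. Solve the convex program
$$\text{minimize}\quad g^Tm+\tfrac12\langle H,X\rangle+M\sum_iX_{ii}^{3/2}\quad\text{subject to}\quad X\succeq mm^T. \tag{5.1}$$
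2. Set $E_{ii}=3M\sqrt{X_{ii}}$.
3. Draw $s$ from the Gaussian distribution with mean $m$ and covariance $X-mm^T$. Move to $x+s$.

**Theorem 5.2.** Let $f\in\mathcal F(M,\Delta)$. With probability one, every step of Algorithm 5.1 satisfies $H+E\succeq0$ and $(H+E)s=-g$. The expected number of steps until an $\varepsilon$-point is reached is at most $343T+2$.

**Proof.** The objective of (5.1) is coercive on the feasible set, so a solution $(m,X)$ exists. By convexity, this solution also minimizes the linearized objective $g^Tm+\frac12\langle H+E,X\rangle$ over the feasible set.

The value of the linearized objective at the solution is $\mathbb E\,Q(s)$, where

$$Q(v)=g^Tv+\tfrac12v^T(H+E)v.$$

Every pair $(v,vv^T)$ is feasible, so $\mathbb E\,Q(s)\le\inf Q$. Thus $Q$ is bounded below and $s$ minimizes it with probability one. This proves the first assertion.

Let $r^3=\sum_iX_{ii}^{3/2}$. Then $\|E\|_3=3Mr$ and $\mathbb E\,s^TEs=3Mr^3$. From $Q(s)\le Q(0)=0$, (2.3), and Lemma 3.1(i),

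$$\mathbb Ef(x+s)\le f(x)-\tfrac32Mr^3+\tfrac12Mr^3=f(x)-Mr^3.$$

Put $r_0=\frac17\sqrt{\varepsilon/M}$. Summing over the iterations shows that the expected number of them with $r>r_0$ is at most $\Delta/(Mr_0^3)=343T$.

Now suppose $r\le r_0$. By Markov's inequality, $\|s\|_3\le2r$ with conditional probability at least $1/2$. In that event, since $g+Hs=-Es$,

$$\|\nabla f(x+s)\|_{3/2}\le\|E\|_3\|s\|_3+\tfrac M2\|s\|_3^2\le8Mr^2\le\varepsilon.$$

By Lemma 3.1(ii), also $\nu_3(\nabla^2f(x+s))\le7Mr\le\sqrt{M\varepsilon}$. So $x+s$ is an $\varepsilon$-point. The expected number of iterations with $r\le r_0$, up to the first success, is therefore at most two. □

## 6. Computing the Modification by Cholesky Factorizations

We now avoid the convex program (5.1). Section 6.1 treats a problem in which the matrix is already positive definite. Section 6.2 reduces the computation of $\nu_p(A)$ to a few such problems. Section 6.3 gives the complete optimization algorithm.

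A *unit of work* is any one of the following: a Cholesky factorization of the given matrix plus a diagonal matrix, a solve with such a factor, a product of the given matrix with a vector, or $O(n)$ scalar operations. Scalar operations include real powers and Gaussian samples.

The dense matrices below are never formed, and are only applied to vectors. The row lengths of such a matrix can be estimated from its products with $O(\delta^{-2}\log(n/\beta'))$ fresh Gaussian vectors. By the chi-squared tail bound, after a fixed rescaling each estimate lies between the true value and $1+\delta$ times that value, except with total probability $\beta'$. The same products estimate the Frobenius norm or its square. The word *estimate* always refers to this guarantee. We assume in the proofs that all estimates succeed, and choose $\beta'$ by a union bound.

### 6.1 The positive definite problem

Let $3\le q<\infty$ and $p=q/(q-2)$, so that $1<p\le3$. Put $N=n^{1/(2p+1)}$. Given $S\succ0$, a matrix $U$ with $n$ rows, and $r>0$, define

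$$\phi(W)=\langle U,(S+W)^{-1}U\rangle,\qquad\Psi(V)=2\langle U,V\rangle-\langle V,SV\rangle-r\|V\|_q^2.$$

We have $\Psi(V)\le\phi(W)$ for every non-negative diagonal $W$ with $\|W\|_p\le r$. The next lemma nearly closes this gap. It adapts the width reduction method of Christiano et al. [2011] and Adil et al. [2019] to matrix right hand sides. The exponent of $n$ is the one Adil et al. obtain for $\ell_q$ regression.

**Lemma 6.1.1.** Suppose $\phi(0)\le1$ and $0<\delta\le1/10$. One can find a non-negative diagonal $W$ and a matrix $V$ such that

$$\|W\|_p\le(1+2\delta)r,\qquad r\|V\|_q^2\le4,\qquad\phi(W)\le\Psi(V)+14\delta.$$

This takes $O(Nq^4\delta^{-6})$ iterations. Iteration $t$ factors $S+W_t$ for a positive diagonal $W_t$, and estimates $\phi(W_t)$ and the row lengths of $V_t=(S+W_t)^{-1}U$. The matrix $V$ is a known convex combination of the $V_t$.

**Proof.** By scaling we may take $r=1$. Set

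$$\kappa=60q/\delta^2,\qquad\rho=\kappa N^{1-1/q},\qquad\alpha=\frac{\delta}{N(q+1)^2\kappa^2}.$$

Since $n^{1/p}=N^{3-2/q}$, these numbers satisfy

$$q\alpha\le\delta,\qquad((q+1)\alpha\rho)^q\le\delta\alpha,\qquad n^{-1/p}\rho^2=\kappa^2/N. \tag{6.1.1}$$

Start with $u_i=n^{-1/q}$ and $z_i=\delta n^{-1/p}$. At each iteration let $\hat u=u/\|u\|_q$, and let $W$ have diagonal entries $W_i=\hat u_i^{\,q-2}+z_i$. Let $V=(S+W)^{-1}U$, and let $v_i$ be an estimate of $|V_i|$. There are two kinds of iteration.

- *Ordinary*, if $\|v\|_q\le\rho$. Record $W$, $V$ and the weight $\omega=\alpha\|u\|_q$. Replace $u$ by $u+\omega v$.
- *Corrective*, otherwise. Let $J=\{i:\ v_i^2\ge\rho^2W_i^{p-1}/16\}$. Add $W_i$ to $z_i$ for each $i\in J$.

Stop after $\lceil1/(\alpha\delta)\rceil$ ordinary iterations. At every iteration put $a=\langle V,WV\rangle^{1/2}$. Then $a^2\le\phi(W)\le1$.

*Ordinary iterations.* For $b,d\ge0$,

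$$(b+d)^q\le b^q+qb^{q-1}d+q^2b^{q-2}d^2+((q+1)d)^q.$$

This is clear if $qd\ge b$. Otherwise it follows from $e^y\le1+y+y^2$ on $[0,1]$.

We have $\sum\hat u_i^{\,q-2}v_i^2\le(1+\delta)^2a^2\le2$. By Cauchy-Schwarz, $\sum\hat u_i^{\,q-1}v_i\le a+\delta$. With (6.1.1), these give $\|\hat u+\alpha v\|_q^q\le1+q\alpha(a+4\delta)$. Therefore

$$\|u+\omega v\|_q\le\|u\|_q+\omega(a+4\delta)\le(1+2\alpha)\|u\|_q. \tag{6.1.2}$$

The new $W$ is thus at least $(1+2\alpha)^{-q}$ times the old one, so $\phi$ increases by at most $3q\alpha$. The total increase over all ordinary iterations is at most $6q/\delta$.

*Corrective iterations.* Let $e=\sum_{i\in J}W_iv_i^2$. The iteration doubles $W$ on $J$. By the Woodbury formula and $(S+W)^{-1}\preceq W^{-1}$, it decreases $\phi$ by

$$\big\langle V_J,\big(W_{JJ}^{-1}+((S+W)^{-1})_{JJ}\big)^{-1}V_J\big\rangle\ge\tfrac12\sum_{i\in J}W_i|V_i|^2\ge e/4.$$

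Hence the values of $e$ sum to at most $4(1+6q/\delta)\le28q/\delta$.

Since $z_i\le W_i$ and $p\le3$, the iteration increases $\|z\|_p^p$ by at most $8\sum_JW_i^p\le128e/\rho^2$. The total increase is at most $3584q/(\delta\kappa^2)\le\delta^3$. So $\|z\|_p\le2\delta$ and $\|W\|_p\le1+2\delta$ throughout.

Because $(p-1)q/2=p$, the entries of $v$ outside $J$ have $\ell_q$ norm at most $(\rho/4)\|W\|_p^{p/q}\le\rho/2$. Thus $\|v_J\|_2\ge\|v_J\|_q\ge\rho/2$, and

$$e\ge\delta n^{-1/p}\rho^2/4=\delta\kappa^2/(4N).$$

There are therefore at most $N$ corrective iterations. This proves the iteration count.

*The output.* Let bars denote averages over the ordinary iterations with the weights $\omega$. These weights sum to at least $1/\delta$. The row lengths of $\sum\omega_tV_t$ are bounded by the entries of the final $u$. So (6.1.2) gives $\|\bar V\|_q\le\bar a+5\delta\le2$, and hence $\|\bar V\|_q^2\le\overline{a^2}+13\delta$.

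At each iteration, $2\langle U,V_t\rangle-\langle V_t,SV_t\rangle=\phi(W_t)+a_t^2$. The left side is a concave function of $V_t$, so $\Psi(\bar V)\ge\bar\phi-13\delta$. Return $\bar V$ and the recorded $W$ with the smallest estimate of $\phi$. This $W$ has $\phi(W)\le\bar\phi+\delta$. □

### 6.2 A diagonal modification of nearly least norm

We start from a modification given by the Gerschgorin bound and shrink it repeatedly. Each shrinking step applies matrix multiplicative weights (Arora and Kale [2016]) to scaled *inverses* of modified matrices. These inverses lie between $0$ and $I$, however ill-conditioned $A$ is and however uneven the modification is. This is why only a logarithmic number of calls to Lemma 6.1.1 is needed per step.

**Theorem 6.2.1.** Let $A$ be symmetric, $1\le p\le3$, $0<\eta,\beta\le1/2$ and $\tau>0$. Let $\Gamma\ge\tau$ bound the absolute row sums of $A$. There is a randomized algorithm that, with probability at least $1-\beta$, returns a non-negative diagonal $E$ and the Cholesky factor of $A+E\succ0$. If $A$ is positive definite then $E=0$, and in all cases

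$$\|E\|_p\le\max\{\tau,\ (1+5\eta)\,\nu_p(A)\}.$$

The number of units of work is $n^{1/(2p+1)}$ times a polynomial in $1/\eta$ and $\log(n\Gamma/(\tau\beta))$.

If $p=3$ and $\|E\|_3>\tau$, the algorithm also returns a matrix $V$ with

$$-\langle V,AV\rangle>(1-\eta)\|E\|_3\|V\|_3^2. \tag{6.2.1}$$

This matrix can be applied to a vector within the same bound on the work.

**Proof.** First attempt to factor $A$, and return $E=0$ if this succeeds. Assume for now that $p\ge p_0=1+\eta/\ln(2n)$. Then $q=2p/(p-1)$ is $O(\log(2n)/\eta)$. Let $\delta=c\eta$, where $c$ is a small absolute constant.

We maintain a positive diagonal matrix $D$ with

$$A+(1-\delta)D\succeq0. \tag{6.2.2}$$

By Gerschgorin's theorem we may start from $D=2\Gamma I$. If $\|D\|_p\le\tau$, return $E=D$. Otherwise perform the following step, which either certifies $D$ or shrinks it.

Set $S=A+D$, $R=(1-\eta)\|D\|_p$ and $r=\delta R$. For non-negative diagonal $W$ let

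$$B(W)=\delta D^{1/2}(S+W)^{-1}D^{1/2}.$$

By (6.2.2), $0\preceq B(W)\preceq I$. We run $k=\lceil\delta^{-2}\ln(2n)\rceil$ rounds, and round $j$ produces a matrix $W_j$. In round $j$ let

$$X=\delta\sum_{i<j}B(W_i),\qquad Y_j=e^X/\operatorname{tr}e^X.$$

The eigenvalues of $X$ lie in $[0,\delta k]$. So a Taylor polynomial $P$ in $X$, of degree $O(\delta k+\log(1/\delta))$, satisfies $(1-\delta)e^{X/2}\preceq P\preceq e^{X/2}$. Divide $P$ by an estimate of its Frobenius norm to obtain $Z$. All these matrices commute, and so

$$\|Z\|_F\le1,\qquad Y_j\preceq(1+O(\delta))ZZ^T.$$

Apply Lemma 6.1.1 with $U=(\delta D)^{1/2}Z$. For this choice $\phi(W)=\langle ZZ^T,B(W)\rangle\le1$. Call the results $W_j$ and $V$, and estimate $\phi(W_j)$.

*Case 1: in some round the estimate exceeds $\frac12+16\delta$.* Then $\Psi(V)>\frac12+\delta>1/(2-\delta)$. By (6.2.2),

$$S=\delta A+(1-\delta)\big(A+(1-\delta)D\big)+\delta(2-\delta)D\succeq\delta A+\delta(2-\delta)D.$$

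Completing the square gives $2\langle U,V\rangle-\delta(2-\delta)\langle V,DV\rangle\le1/(2-\delta)$. Therefore

$$\Psi(V)\le\frac1{2-\delta}-\delta\big(\langle V,AV\rangle+R\|V\|_q^2\big).$$

It follows that $-\langle V,AV\rangle>R\|V\|_q^2$. By (3.1), $\nu_p(A)\ge(1-\eta)\|D\|_p$. Return $E=D$ and $V$. For $p=3$ this gives (6.2.1).

*Case 2: this never happens.* Then $\langle Y_j,B(W_j)\rangle\le\frac12+O(\delta)$ for all $j$. We use the Golden-Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$, and the bound $e^{\delta B}\preceq I+\delta(1+\delta)B$ for $0\preceq B\preceq I$. They show that $\ln\operatorname{tr}e^X$ grows by at most $\delta(1+\delta)\langle Y_j,B(W_j)\rangle$ in round $j$. Hence

$$\lambda_{\max}\Big(\frac1k\sum_jB(W_j)\Big)\le(1+\delta)\big(\tfrac12+O(\delta)\big)+\frac{\ln n}{\delta k}\le\tfrac12+C_2\delta$$

for an absolute constant $C_2$.

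Let $\bar W$ be the mean of the $W_j$. Matrix inversion is operator convex, so $B(\bar W)\preceq(\frac12+C_2\delta)I$. This implies $A+D+\bar W\succeq(2\delta-4C_2\delta^2)D$. Thus

$$D'=\frac{(1-2\delta+4C_2\delta^2)D+\bar W}{1-\delta}$$

satisfies (6.2.2). Since $\|\bar W\|_p\le(1+2\delta)\delta(1-\eta)\|D\|_p$,

$$\|D'\|_p\le\frac{1-\delta-\delta\eta+(4C_2+2)\delta^2}{1-\delta}\,\|D\|_p\le(1-\delta\eta/2)\|D\|_p,$$

provided $c$ is small enough. Replace $D$ by $D'$ and repeat.

There are $O(\eta^{-2}\log(2n\Gamma/\tau))$ steps, each with at most $k$ calls to Lemma 6.1.1. A product with $U$ takes a number of solves polynomial in $k$. This proves the bound on the work. The result satisfies $\|E\|_p\le\max\{\tau,\nu_p(A)/(1-\eta)\}$.

Finally, if $p<p_0$, run the algorithm with $p_0$ and $\tau/2$. We have $\|E\|_p\le e^\eta\|E\|_{p_0}$ and $\nu_{p_0}(A)\le\nu_p(A)$. Since $e^\eta\le2$ and $e^\eta/(1-\eta)\le1+5\eta$, the stated bound follows. □

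### 6.3 The complete algorithm

The algorithm applies Theorem 6.2.1 to the Hessian bordered by the gradient. If this matrix needs a large modification, the certificate $V$ gives a descent step. If it needs only a small one, a final step reaches an $\varepsilon$-point. These steps are linear combinations of solutions of diagonally modified systems, and need not themselves have the form (2.1).

Let $\ell=\frac19\sqrt{\varepsilon/M}$, and replace $f(x)$ by $f(\ell x)/(M\ell^3)$. The scaled function satisfies (2.2) with constant one and has gap at most $729T$. The conditions (3.2) become

$$\|\nabla f\|_{3/2}\le81,\qquad\nu_3(\nabla^2f)\le9. \tag{6.3.1}$$

**Algorithm 6.3.1 (for the scaled function)**

1. At the current point $x$, apply Theorem 6.2.1 with $p=3$, $\eta=\frac12$ and $\tau=1$ to
$$\hat A=\begin{bmatrix}H&g\\g^T&0\end{bmatrix}.$$
Write the result as $\hat E=\operatorname{diag}(E,e)$. If $\|\hat E\|_3\le1$, go to step 3.
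2. Draw $w=V\xi$, with $\xi$ standard Gaussian, until $w^T\hat Aw<-\frac18\|w\|_3^2$. Let $y$ consist of the first $n$ entries of $\pm w/\|w\|_3$, with the sign chosen so that $g^Ty\le0$. Replace $x$ by $x+y/8$, and go to step 1.
3. Set $S=H+E$ and $b_0=-g$. For $j=0,1,\dots$, while $\|b_j\|_{3/2}>1$:
   - apply Lemma 6.1.1 with $q=3$, $r=1$, $\delta=1/100$ and $U=2^jb_j$, obtaining $W_j$ and a vector $v_j$;
   - set $v_j^*=(S+W_j)^{-1}U$ and $b_{j+1}=2^{-j}S(v_j^*-v_j)$.
4. Return $x+s$, where $s=\sum_j2^{-j}v_j$.

**Theorem 6.3.2.** Let $f\in\mathcal F(M,\Delta)$ and $0<\beta\le1/2$. Suppose that $G\ge1$ bounds $|\partial_if|/\varepsilon$ and $|\partial_{ij}f|/\sqrt{M\varepsilon}$ on the set $\{f\le f(0)\}$. With probability at least $1-\beta$, Algorithm 6.3.1 returns an $\varepsilon$-point after $O(T+1)$ evaluations of the gradient and Hessian. The number of units of work per evaluation is $n^{1/7}$ times a polynomial in $\log(nG(T+1)/\beta)$.

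**Proof.** Consider step 2, and normalize $\|V\|_3=1$. Let

$$\zeta=-w^T\hat Aw/\|\hat E\|_3-\|w\|_3^2/8.$$

By (6.2.1) and Lemma 3.1(i), $\mathbb E\zeta\ge\frac14$. Since $\hat A+\hat E\succeq0$, we also have $\zeta\le\|w\|_3^2$. Hölder's inequality gives

$$\tfrac14\le(\mathbb E\|w\|_3^3)^{2/3}\Pr(\zeta>0)^{1/3},$$

so $\Pr(\zeta>0)\ge1/576$. As $\|\hat E\|_3>1$, any draw with $\zeta>0$ is accepted. Thus a logarithmic number of draws suffices with high probability.

The last entry of $w/\|w\|_3$ has magnitude at most one, and $g^Ty\le0$. Hence $y^THy+2g^Ty\le-\frac18$. Also $\|y\|_3\le1$. With $t=\frac18$, (2.3) gives

$$f(x+ty)-f(x)\le\frac{t^2}2\big(2g^Ty+y^THy\big)+\frac{t^3}6\le-\frac1{1536}.$$

So step 2 is performed $O(T)$ times, and its iterates stay in $\{f\le f(0)\}$.

At step 3, $\hat A+\hat E\succ0$ gives $S\succ0$ and $g^TS^{-1}g<e\le1$. We show by induction that $b_j^TS^{-1}b_j\le4^{-j}$. If this holds for $j$, then Lemma 6.1.1 applies, and

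$$\begin{aligned}(v_j^*-v_j)^T(S+W_j)(v_j^*-v_j)&=\phi(W_j)-\Psi(v_j)+v_j^TW_jv_j-\|v_j\|_3^2\\&\le14\delta+8\delta\le\tfrac14.\end{aligned}$$

This gives the bound for $j+1$. It follows that $\|b_j\|_{3/2}\le n^{1/6}\lambda_{\max}(S)^{1/2}2^{-j}$, so the loop ends after $J=O(\log(2nG))$ passes.

By construction, $b_j=2^{-j}(Sv_j+W_jv_j^*)+b_{j+1}$. Summing over $j$,

$$g+Hs=-Es-\sum_{j<J}2^{-j}W_jv_j^*-b_J.$$

Since $\|v_j\|_3\le2$, we have $\|s\|_3\le4$ and $\|Es\|_{3/2}\le4$. By Hölder's inequality,

$$\|W_jv_j^*\|_{3/2}\le\|W_j\|_3^{1/2}\big(v_j^{*T}W_jv_j^*\big)^{1/2}\le\sqrt2.$$

Thus $\|g+Hs\|_{3/2}\le8$, and (2.3) gives $\|\nabla f(x+s)\|_{3/2}\le16$. By Lemma 3.1(ii), $\nu_3(\nabla^2f(x+s))\le1+8=9$. So (6.3.1) holds.

The bound on the work follows from Theorem 6.2.1 and Lemma 6.1.1, with failure probability of order $\beta/(T+1)$ assigned to each step. □

The border adds one row to the Cholesky factor and causes no other fill. Any ordering that is good for $H$ can therefore be used in all the factorizations. In the range of Theorem 4.1, the total number of factorizations is $n^{1/7}T$ up to logarithmic factors. This is the number of *evaluations* that a span method needs in the worst case.

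## 7. Summary and Conclusions

For Hessians that are Lipschitz in the $\ell_3$ norm, with the gradient measured in the dual norm, a diagonal modification can do more than imitate an eigenvalue modification. It gives Newton's method an iteration bound with no explicit dependence on $n$, which neither shifts nor deterministic orthogonally invariant methods can match. The example in Theorem 4.1(a) shows why shifts fail. Strong negative curvature in a few variables forces a large shift, and the shift shortens the step in all the other variables. The measure $\|E\|_\infty$ does not register this loss, while $\|E\|_3$ does.

The results have the following limits.

- They concern the test (3.2). For the Euclidean gradient test, cubic regularization already needs only $O(T+1)$ iterations.
- The function in Theorem 4.1(a) is partially separable with small elements, but the function in Theorem 4.1(b) is not. We do not know whether the exponent $1/7$ in (b) is sharp.
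- Our modifications take many factorizations. They do not meet the one pass cost goal of Schnabel and Eskow, and we make no claim about the iteration count obtained with their factorization.
- We assume that $M$ is known. The constants and logarithmic factors in Section 6 are large, and we have done neither a rounding error analysis nor computational tests.

The main question left open is how much of the advantage can be kept with a single modified Cholesky factorization per iteration.

## 8. References

D. Adil, R. Kyng, R. Peng, and S. Sachdeva, *Iterative refinement for $\ell_p$-norm regression*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, *Second-order information in non-convex stochastic optimization: power and limitations*, Proc. Conference on Learning Theory, 2020.

Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Prog., 178 (2019).

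S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, J. ACM, 63 (2016).

S. J. Benson, Y. Ye, and X. Zhang, *Solving large-scale sparse semidefinite programs for combinatorial optimization*, SIAM J. Optim., 10 (2000).

E. G. Birgin and J. M. Martínez, *A Newton-like method with mixed factorizations and cubic regularization for unconstrained minimization*, Comput. Optim. Appl., 73 (2019).

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Prog., 184 (2020).

C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization, Part II*, Math. Prog., 130 (2011).

X. Chen, Ph. L. Toint, and H. Wang, *Complexity of partially separable convexly constrained optimization with non-Lipschitzian singularities*, SIAM J. Optim., 29 (2019).

S. H. Cheng and N. J. Higham, *A modified Cholesky algorithm based on a symmetric indefinite factorization*, SIAM J. Matrix Anal. Appl., 19 (1998).

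P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, Proc. ACM Symposium on Theory of Computing, 2011.

H. Fang and D. P. O'Leary, *Modified Cholesky algorithms: a catalog with new approaches*, Math. Prog., 115 (2008).

P. E. Gill and W. Murray, *Newton-type methods for unconstrained and linearly constrained optimization*, Math. Prog., 7 (1974).

S. Gratton and Ph. L. Toint, *Adaptive regularization minimization algorithms with nonsmooth norms*, IMA J. Numer. Anal., 43 (2023).

A. Griewank and Ph. L. Toint, *On the unconstrained optimization of partially separable functions*, in Nonlinear Optimization 1981, M. J. D. Powell, ed., Academic Press, London, 1982.

G. Kindler, A. Naor, and G. Schechtman, *The UGC hardness threshold of the $L_p$ Grothendieck problem*, Math. Oper. Res., 35 (2010).

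Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw., 9 (1998).

Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Prog., 108 (2006).

R. B. Schnabel and E. Eskow, *A new modified Cholesky factorization*, SIAM J. Sci. Stat. Comput., 11 (1990).
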